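# OPTIMAL CONSUMPTION AND PORTFOLIO CHOICE WITH BORROWING CONSTRAINTS AND A STOCHASTIC OPPORTUNITY SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an infinitely lived investor whose risky positions must lie in a compact convex set that grows affinely with wealth. The market coefficients depend on any number of imperfectly hedgeable diffusion factors. The utility is a general Inada function, finite at zero, and the value is assumed locally bounded and sublinear in wealth. We show that the value function is locally $C^{1,1}$, and that its second derivatives are continuous except possibly the pure wealth derivative at states where holding no risky asset is optimal. If the utility is also $C^3$ with relative risk aversion bounded away from zero, the optimal policy is a unique continuous feedback, and the value function is $C^2$ away from an explicit set of wealth levels. This set is empty when the interest rate is a constant other than the discount rate. An example shows that smoothness can fail on it.

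## I. INTRODUCTION

This paper treats the consumption and investment problem of an agent who has limited access to credit and whose investment opportunities change randomly. We determine how smooth the value function is, and we obtain the optimal policy as a function of wealth and of the state of the market. Preferences need not be homothetic.

Zariphopoulou (1994) and Vila and Zariphopoulou (1994), henceforth VZ, added a borrowing limit to the model of Merton (1971) and proved that the value function is $C^2$. Tian and Zhu (2022) extended this result to utility for wealth, and Tian et al. (2025) to recursive utility. In all these papers the coefficients are constant and wealth is the only state variable.

With stochastic factors, classical solutions are known mainly for power utility, where wealth can be scaled out; see Pham (2002), who allows constraints on portfolio proportions, and Gutekunst et al. (2025). A positive credit line destroys this scaling. Ferrari and Schütz (2026) handle a no-borrowing constraint when the factor is perfectly hedgeable. For unconstrained terminal wealth problems with relative risk aversion between two positive constants, Kramkov and Sîrbu (2006) study second derivatives in wealth. VZ end their paper by naming the stochastic opportunity set as a case in which smooth solutions and feedback rules might not exist. We know of no earlier answer for general utility.

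The difficulty is that the Bellman equation degenerates where the optimal portfolio vanishes. VZ show that this never happens in their model. With factors it does happen: hedging demand may cancel speculative demand, and a ban on short sales may keep the agent out of the market on an open set of states. Existing estimates for degenerate Bellman equations give bounded second derivatives under conditions on boundary data or discounting (Krylov (1980), Zhou (2011)), or partial first order differentiability (Federico et al. (2025)).

We assume that positions are limited on both sides, that no combination of factors can be hedged perfectly, that the interest rate is nonnegative, that $u(0)$ is finite, and that the value is locally bounded and sublinear in wealth. Theorem 2.1 then shows that the Bellman equation holds at every point. It contains the smoothness theorem of VZ. Under a further condition, implied by $u\in C^3$ and a positive lower bound on relative risk aversion, Theorem 2.2 gives the optimal feedback. Under the same condition, Theorem 2.3 proves $C^2$ regularity across the degenerate set, away from wealth levels at which an agent living on interest alone satisfies the first order conditions. Proposition 6.1 shows that this exception is real.

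Section II presents the model and the results. Section III develops the regularity theory, and Section IV treats uniqueness and optimal policies. Section V deals with the degenerate set. Section VI gives the example and Section VII concludes. Quoted results and technical proofs are in the appendices.

## II. THE MODEL

### 2.1. The Investor's Problem

Let $B$ be a multidimensional Brownian motion with its augmented filtration. There are $N$ stocks and a factor $Y$ with values in an open set $E\subset\mathbb R^d$. If $d=0$, then $E$ is one point of mass one. With dollar holdings $X$ and consumption rate $C$, the state $Z=(W,Y)$ obeys

$$dW=(r(Y)W-C)\,dt+X^\top(\mu(Y)\,dt+\sigma(Y)\,dB),\qquad dY=b(Y)\,dt+a(Y)\,dB. \tag{2.1}$$

A progressively measurable pair $(X,C)$, with $C\ge0$ locally integrable, is a *policy* if

$$W_t\ge0,\qquad X_t\in (W_t+\bar L)K .\tag{2.2}$$

Here $\bar L\ge0$, and $K\ne\{0\}$ is a compact convex subset of $\mathbb R^N$ containing $0$. Examples are margin requirements, $K=\{\sum|\pi_i|\le k\}$, and borrowing limits without short sales, $K=\{\pi\ge0,\ \sum\pi_i\le k\}$.

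**(A1)** The functions $r\ge0,\mu,\sigma,b,a$ are $C^2$ on $E$, and $Y$ neither explodes nor leaves $E$. The $N+d$ rows of $\sigma(y)$ and $a(y)$ are linearly independent for each $y$.

**(A2)** The utility $u\in C[0,\infty)\cap C^2(0,\infty)$ is increasing and strictly concave, with $u(0)=0$, $u'(0+)=\infty$ and $u'(\infty)=0$.

### 2.2. The Value Function

For $\beta>0$ and $x=(w,y)$, let
$$J(x)=\sup\ \mathbb E\int_0^\infty e^{-\beta t}u(C_t)\,dt ,$$
the supremum being over policies with $Z_0=x$. Put $\mathcal O=(0,\infty)\times E$.

**(A3)** $J$ is locally bounded, and $J(w,y)/w\to0$ as $w\to\infty$ for each $y$.

Some results also need the following.

**(A4)** $u\in C^3(0,\infty)$, and $(1+u)^\gamma$ is concave for some $\gamma>1$.

Since $u(c)\ge cu'(c)$, this concavity holds if $-cu''/u'\ge\gamma-1$. It implies $u''<0$ and, by the proof of part (i) below, the second half of (A3).

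*Lemma 2.1: Assume (A1)–(A3).*

*(i) $J$ is concave and strictly increasing in $w$. Under (A4), $(1+\beta J)^\gamma$ is concave in $w$.*

*(ii) For any policy and stopping times $\theta_n\to\infty$, $\mathbb E[e^{-\beta\theta_n}J(Z_{\theta_n})]\to0$.*

*(iii) $J$ is continuous on $[0,\infty)\times E$, vanishes at $w=0$, and is a viscosity solution of (2.3) below in $\mathcal O$.*

Proof: See Appendix B. ■

### 2.3. The Bellman Equation

Let $\mathcal L$ be the generator of $Y$, and set
$$G(p)=\max_{c\ge0}[u(c)-cp],\qquad \xi_v=\mu v_w+\sigma a^\top D_yv_w,\qquad H_v=\beta v-\mathcal Lv-rwv_w-G(v_w).$$
The Bellman equation is

$$H_v=\max_{X\in(w+\bar L)K}\Big[X\cdot\xi_v+\tfrac12|\sigma^\top X|^2v_{ww}\Big].\tag{2.3}$$

Thus $H=H_J$ is the instantaneous gain from access to the stocks.

*Theorem 2.1: Assume (A1)–(A3).*

*(i) $J\in C^{1,1}_{\rm loc}(\mathcal O)$ and $D_yJ\in C^1(\mathcal O)$. Hence $H$ is continuous and nonnegative.*

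*(ii) Near each point where $H>0$, $J$ is $C^{2,\alpha}$ for some $\alpha>0$. Where $H=0$, we have $\pi\cdot\xi_J\le0$ for all $\pi\in K$. So (2.3) holds there with maximizer $X=0$, whatever nonpositive value is given to $J_{ww}$.*

*(iii) $J$ is the only viscosity solution $v\in C([0,\infty)\times E)$ that is concave and strictly increasing in $w$, vanishes at $w=0$, and has $v/(1+J)$ bounded.*

*In particular, $J\in C^2(\mathcal O)$ if for every $y$ some $\pi\in K$ satisfies $\pi\cdot\mu>0$ and $a\sigma^\top\pi=0$.*

*Theorem 2.2: Assume (A1)–(A4). Let $C^*=(u')^{-1}(J_w)$. Let $X^*$ be the unique maximizer in (2.3) where $H>0$, and $0$ where $H=0$. Then $X^*$ is continuous and $C^*$ is locally Lipschitz. With this feedback, and with wealth absorbed at zero, (2.1) has a pathwise unique strong solution. It yields the unique optimal policy.*

For $w>0$, put $p(y)=u'(r(y)w)$ on $\{r>0\}$. Call the level $w$ *exceptional* if

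$$\mathcal Lp=(\beta-r)p\qquad\text{and}\qquad \pi\cdot(\mu p+\sigma a^\top Dp)\le0\quad\text{for all }\pi\in K \tag{2.4}$$

on a subset of $\{r>0\}$ of positive Lebesgue measure. This condition involves only the data.

*Theorem 2.3: Assume (A1)–(A4). If an open interval $I\subset(0,\infty)$ contains no exceptional level, then $J\in C^2(I\times E)$. In particular, for constant $r$, $J\in C^2(\mathcal O)$ if $r\neq\beta$, or if for almost every $y$ some $\pi\in K$ has $\pi\cdot\mu(y)>0$.*

*Remark 2.1:* The model of VZ, with $k>0$ and $u(0)$ finite, corresponds to $d=0$, $N=1$, $\mu>0$ and $K=[0,k]$. Allowing $X<0$ does not change the maximum in (2.3), so by Lemma 4.1 it does not change the value. VZ assume that the unconstrained value $J^\infty$ is finite. This implies (A3), since $J^\infty(w)\ge\delta w$ for all $w$ would give $J^\infty(w)\ge\delta we^{r+\pi\mu-\beta}$ for every $\pi>0$.

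*Remark 2.2:* Uniqueness needs a growth restriction, which VZ do not state. Take power utility in their model, and let $\tilde J$ be the convex conjugate of $J^\infty$. Let $m>0$ solve $\frac{\mu^2}{2\sigma^2}m(m+1)-(\beta-r)m=\beta$. For large $k$, the concave conjugate of $\tilde J(z)+z^{-m}$ is a second smooth concave solution vanishing at zero.

## III. SMOOTH SOLUTIONS OF THE BELLMAN EQUATION

Parts (i) and (ii) of Theorem 2.1 follow from Lemma 2.1 and a local result.

*Theorem 3.1: Assume (A1) and (A2). Parts (i) and (ii) of Theorem 2.1 hold for every continuous viscosity solution $v$ of (2.3) in $\mathcal O$ that is concave and strictly increasing in $w$.*

We first outline the argument. Factor noise controls second derivatives in $y$, and strict convexity of $G$ controls those in $w$. Next, $H_v$ is almost a subsolution of an operator that is uniformly elliptic where $H_v$ is not small. We then treat degenerate and nondegenerate points separately, as Colombo and Figalli (2014) do for gradients.

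Throughout, $R$ is a large local constant that may change from line to line and does not depend on the small parameters. Subscripts denote directional derivatives.

Write (2.3) as $\beta v=\max_{\pi\in K}L^\pi v+G(v_w)$, where
$$L^\pi\phi=\tfrac12{\rm tr}(\Sigma\Sigma^\top D^2\phi)+f\cdot D\phi,\qquad \Sigma=\begin{pmatrix}(w+\bar L)\pi^\top\sigma\\ a\end{pmatrix},\qquad f=\begin{pmatrix}rw+(w+\bar L)\pi\cdot\mu\\ b\end{pmatrix}.$$
Fix concentric balls $\mathcal B'\Subset\mathcal B''\Subset\mathcal O$. On $\mathcal B''$ the slopes of $v$ in $w$ lie in a compact subinterval of $(0,\infty)$. There $G$ is uniformly convex, because $u'$ is locally Lipschitz. We change $G$ outside that interval so that it is Lipschitz on $\mathbb R$ and

$$G''(p)\ge R^{-1}(1+|p|)^{-3/2}.\tag{3.1}$$

Let $0\le\chi\le1$ be smooth, equal to $1$ on $\mathcal B'$, and compactly supported in $\mathcal B''$. Let $K_\epsilon$ be an $\epsilon$-net of $K$ with $O(\epsilon^{-N})$ points, containing $0$ and a fixed $\pi_0\neq0$. Consider

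$$\epsilon\Delta V+\chi^2\Big[\epsilon\log\sum_{\pi\in K_\epsilon}e^{L^\pi V/\epsilon}+G(V_w)-\beta V\Big]=(1-\chi^2)(V-v)\tag{3.2}$$

in $\mathcal B''$, with $V=v$ on the boundary. In this problem $G$, $v$ and the market coefficients are mollified at scale $\epsilon$.

*Lemma 3.1: Problem (3.2) has a smooth solution $V=V^\epsilon$, and $V\to v$ uniformly on $\mathcal B'$ as $\epsilon\to0$.*

Proof: See Appendix B. ■

On $\mathcal B'$, absorb $\epsilon\Delta$ into $L^\pi$ by appending the columns $\sqrt{2\epsilon}\,I$ to $\Sigma$. Let $\langle\cdot\rangle$ be the average over $K_\epsilon$ with weights proportional to $e^{L^\pi V/\epsilon}$. Define
$$\mathcal A\phi=\langle L^\pi\phi\rangle+G'(V_w)\phi_w,\qquad \Gamma(\phi)=\langle|\Sigma^\top D\phi|^2\rangle,\qquad \kappa=\epsilon+\langle|\pi|^2\rangle .$$
Then $\mathcal A(\phi^2)=2\phi\mathcal A\phi+\Gamma(\phi)$, and (A1) gives

$$R^{-1}\Gamma(\phi)\le\kappa\phi_w^2+|D_y\phi|^2\le R\,\Gamma(\phi).\tag{3.3}$$

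*Lemma 3.2: Locally in $\mathcal B'$, $|DV|+|D^2V|+|\mathcal A(DV)|\le R$. For $\omega$ in a bounded subset of $\mathbb R^{1+d}$ and small $\rho>0$, there is a smooth function $U_\omega$ with*
$$|U_\omega+V_{\omega\omega}|\le R\rho,\qquad \mathcal AU_\omega\ge-R/\rho.$$

Proof: See Appendix B. ■

Hence $v\in C^{1,1}_{\rm loc}$, $V\to v$ in $C^1_{\rm loc}$, and (2.3) holds almost everywhere. The functions $H^\epsilon=\beta V-G(V_w)-L^0V$ converge weakly to $H_v$. By (3.2),

$$0\le H^\epsilon\le\langle L^\pi V-L^0V\rangle+\epsilon\log|K_\epsilon|\le R\sqrt\kappa+o(1).\tag{3.4}$$

Fix $x_0\in\mathcal B'$, write $\mathcal B_\rho$ for the ball of radius $\rho$ about it, and let
$$M=\limsup_{(\epsilon,x)\to(0,x_0)}H^\epsilon(x).$$
The essential upper limit of $H_v$ at $x_0$ is at most $M$.

*Lemma 3.3: The average of $|H_v-M|$ over $\mathcal B_\rho$ tends to $0$ with $\rho$.*

Proof: We may assume $M>0$. Let $\omega_k=(0,a_k)$, where $a_k$ are the columns of $a(y_0)$. For small $\epsilon$, $H^\epsilon$ is within $R\rho$ of $U={\rm const}+\frac12\sum_kU_{\omega_k}$ on $\mathcal B_{2\rho}$. So there is $\delta=\delta(\rho)\to0$ such that, along a sequence $\epsilon\to0$,
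$$U\le M+\delta\ \text{ on }\mathcal B_{2\rho},\qquad \sup_{\mathcal B_\rho}U\ge M-\delta .$$

Let $g$ be smooth, concave and nondecreasing, equal to the identity on $[0,M/4]$ and constant on $[M/2,\infty)$. Then $z=g(M+\delta-U)\ge0$ satisfies $\mathcal Az\le R/\rho$. Where $U>M/2$, (3.3) and (3.4) make $\mathcal A$ uniformly elliptic, with constants depending on $M$. Elsewhere $z$ is locally constant, and we may replace $\mathcal A$ by $\Delta$.

By the weak Harnack inequality (Appendix A, item 3), some $L^p$ mean of $z$ over $\mathcal B_\rho$ is at most $R(\delta+\rho)$. Since $H^\epsilon$ is bounded, the average of $|H^\epsilon-M|$ is small, uniformly along the sequence. Weak lower semicontinuity completes the proof. ■

Along some sequence $\rho\to0$, the functions $\rho^{-2}[v(x_0+\rho z)-v(x_0)-\rho Dv(x_0)\cdot z]$ converge in $C^1_{\rm loc}(\mathbb R^{1+d})$ to a function $\bar v$ with bounded Hessian. With the original coefficients, put
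$$\ell^\pi(A,x)=\tfrac12{\rm tr}(\Sigma\Sigma^\top A)+f\cdot Dv(x)+G(v_w(x))-\beta v(x).$$
This is Lipschitz in $x$ for bounded $A$. Since $\ell^0(D^2v,x)=-H_v$, Lemma 3.3 gives

$$\ell^0(D^2\bar v,x_0)=-M\quad\text{a.e.}\tag{3.5}$$

*Lemma 3.4: If $M>0$, then $v$ is $C^{2,\alpha}$ near $x_0$.*

Proof: We adapt the small perturbation scheme of Savin (2007). Since $|\ell^\pi-\ell^0|\le R|\pi|$ for bounded $A$, there is $\delta>0$ such that the convex, uniformly elliptic operator $F=\max_{\pi\in K,\,|\pi|\ge\delta}\ell^\pi$ satisfies

$$F(D^2v,x)\le0\ \text{ a.e., with equality where }H_v\ge M/4.\tag{3.6}$$

By Lemma 3.3 and item 5 of Appendix A, $F(D^2\bar v,x_0)=0$ in the viscosity sense. The Evans–Krylov estimate on large balls shows that $\bar v$ is quadratic. By (3.5), we can fix $c>0$ such that $\ell^0(A,x)\le-M/4$ for bounded $A\le D^2\bar v+2cI$ and $|x-x_0|\le2c$.

Say that a quadratic polynomial $q$ is *$(\rho,\eta)$-flat at $x_1$* if $\rho\le\eta^2$, $F(D^2q,x_1)=0$, and $|v-q|\le\eta\rho^2$ on $\mathcal B_\rho(x_1)$.

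*Claim.* There are $\theta\le1/4$ and $R$ with the following property. Let $\eta$ be small, and let $q$ be $(\rho,\eta)$-flat at $x_1$, with $|x_1-x_0|\le c$ and $|D^2q-D^2\bar v|\le c$. Then some $q'$ with $|D^2q'-D^2q|\le R\eta$ is $(\theta\rho,\eta/2)$-flat at $x_1$.

Suppose this fails for data $(x_j,\rho_j,\eta_j,q_j)$ with $\eta_j\to0$. Put
$$\phi_j(z)=\frac{(v-q_j)(x_j+\rho_jz)}{\eta_j\rho_j^2},\qquad F_j(A)=\frac{F(D^2q_j+\eta_jA,x_j)}{\eta_j}.$$
By (3.6), $F_j(D^2\phi_j)\le R\eta_j$ a.e., and $F_j(D^2\phi_j)\ge-R\eta_j$ where $\eta_jD^2\phi_j\le cI$. At the other points, $D^2\phi_j$ has an eigenvalue above $c/\eta_j$ and none below $-R/\eta_j$. There a Pucci maximal operator with fixed constants is nonnegative on it.

The Krylov–Safonov estimate therefore applies. Along a subsequence, $\phi_j\to\phi$ locally uniformly and $F_j\to F_\infty$, which is convex with the ellipticity constants of $F$. Since $c/\eta_j\to\infty$, Bony's principle shows that $F_\infty(D^2\phi)=0$ in the viscosity sense.

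By Evans–Krylov, there is a bounded quadratic $\bar q$ with $F_\infty(D^2\bar q)=0$ and $|\phi-\bar q|\le\theta^2/4$ for $|z|\le\theta$. Here $\theta$ and the bound depend only on the dimension and the ellipticity. Add $o(1)|z|^2$ to $\bar q$ so that $F_j$ vanishes on its Hessian, and scale back. This produces $q'$ for large $j$, a contradiction.

Now fix a small $\eta$ and a small $\rho$ in the blow-up sequence. At every $x_1\in\mathcal B_\rho$ there is a $(\rho,\eta)$-flat polynomial with Hessian $D^2\bar v+O(\rho)$. The claim can be iterated indefinitely, since the Hessians move by at most $2R\eta$ in total. This gives a uniform $C^{2,\alpha}$ expansion at each such $x_1$, with $\theta^\alpha=1/2$. ■

*Lemma 3.5: If $M=0$, then $D(D_yv)$ has an essential limit at $x_0$.*

Proof: By (3.5), the second derivatives of any mollification of $\bar v$ are bounded solutions of a constant coefficient elliptic equation in $y$. By Liouville's theorem they do not depend on $y$, so $D_y\bar v$ is linear. Hence there is a quadratic polynomial $q$ with $\ell^0(D^2q,x_0)=0$ such that $\psi=v-q$ satisfies

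$$|D_y\psi|=o(\rho),\qquad|\psi_w|\le R|w-w_0|+o(\rho)\qquad\text{on }\mathcal B_\rho,\tag{3.7}$$

along the blow-up sequence.

Fix $t\in(0,1)$ and a unit vector $e\in\mathbb R^d$. Let $\omega=(\pm t,e)$, $\rho\le t^2$ and $\phi=V-q$. For a suitable constant $R_1$,
$$U:=(U_\omega+q_{\omega\omega}-R_1t^2)_+\le|\phi_{ee}|+2t|\phi_{we}|.$$
Work on the thin ellipsoid where $\zeta=1-(w-w_0)^2/(t\rho)^2-|y-y_0|^2/\rho^2$ is nonnegative. There $|\mathcal A\zeta|+\Gamma(\zeta)\le R\rho^{-2}(1+\kappa t^{-2})$. Where $\zeta U>0$, Lemma 3.2, Young's inequality and (3.3) give
$$\mathcal A(\zeta^2U^2)\ge-\frac R\rho-\frac R{\rho^2}(1+\kappa t^{-2})U^2\ge-\frac R\rho-\frac R{\rho^2}\big[t^{-2}\Gamma(\phi_e)+t^2\Gamma(\phi_w)\big].$$
For small $\epsilon$ we have $|D\phi|\le R\rho$, so $\mathcal A(\phi_e^2)\ge\Gamma(\phi_e)-R\rho$, and likewise for $\phi_w$. Also $\mathcal A|y-y_0|^2\ge1/R$. So for suitable $R_2,R_3$, the function
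$$\Xi=\zeta^2U^2+R_2\rho^{-2}(t^{-2}\phi_e^2+t^2\phi_w^2)+R_3t^{-2}\rho^{-1}|y-y_0|^2$$
satisfies $\mathcal A\Xi>0$ where $\zeta U>0$. Its maximum is therefore attained where $\zeta U=0$. By (3.7), this maximum is at most $Rt^4$ once $\rho$, and then $\epsilon$, is small.

Letting $\epsilon\to0$ and using both signs in $\omega$, we obtain

$$\psi_{ee}\ge2t|\psi_{we}|-Rt^2\quad\text{a.e. near }x_0,\tag{3.8}$$

with $R$ independent of $t$. So every essential limit point of $D_y^2\psi$ at $x_0$ is positive semidefinite. Since $H_v\to0$ essentially, ${\rm tr}(aa^\top(y_0)D_y^2\psi)\to0$, and hence $D_y^2\psi\to0$. Now (3.8) bounds the essential upper limit of $|\psi_{we}|$ by $Rt$, and $t$ is arbitrary. ■

Proof of Theorem 3.1: By Lemmas 3.4 and 3.5, $D(D_yv)$ has an essential limit at every point, so it has a continuous version. Then $H_v$ is continuous and $H_v(x_0)=M$. Finally, $H_v\ge\theta(w+\bar L)\pi\cdot\xi_v-R\theta^2$ for $\pi\in K$ and $\theta\in[0,1]$, almost everywhere and thus everywhere. This gives $\pi\cdot\xi_v\le0$ where $H_v=0$. ■

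## IV. UNIQUENESS AND OPTIMAL POLICIES

*Lemma 4.1: Let $v$ be as in Theorem 3.1. Take a policy in any filtration for which $B$ is a Brownian motion. Up to the exit of $Z$ from any compact subset of $\mathcal O$,*
$$e^{-\beta t}v(Z_t)+\int_0^te^{-\beta t'}(u(C)+\Lambda)\,dt'$$
*is a martingale, where*
$$\Lambda=\big[G(v_w)+Cv_w-u(C)\big]+\big[H_v-X\cdot\xi_v+\tfrac12|\sigma^\top X|^2Q\big].$$
*Here $Q_t\ge0$, and $Q_t=-v_{ww}(Z_t)$ when $H_v(Z_t)>0$. Both brackets are nonnegative.*

Proof: Mollify $v$ in $w$ and apply Itô's formula. All derivatives up to order two converge locally uniformly, except $v_{ww}$. That one stays locally bounded and nonpositive, and converges on $\{H_v>0\}$. Let $-Q$ be a weak limit of its values along $Z$. The signs follow from Theorem 3.1. ■

Proof of Theorem 2.1(iii): Since $v\ge0$, Lemma 4.1 gives $v\ge J$.

Conversely, each point of $\mathcal O$ has a neighborhood on which some constant pair $(\pi,C)$ makes $\Lambda\le\epsilon$. If $H_v=0$ at the point, take $\pi=0$. Otherwise take a neighborhood inside $\{H_v>0\}$. As $\Lambda$ is convex in $(\pi,C)$, a partition of unity yields a smooth feedback with $\Lambda\le\epsilon$.

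Because $K$ is bounded, the resulting state can leave $\mathcal O$ in finite time only through $w=0$, where $v$ vanishes continuously. Let $\theta_n\to\infty$ be bounded stopping times that keep $Z$ in compact subsets of $[0,\infty)\times E$. Then
$$v(x)\le J(x)+\epsilon/\beta+\mathbb E[e^{-\beta\theta_n}v(Z_{\theta_n})].$$
The last term tends to zero by Lemma 2.1(ii) and the growth condition. ■

Proof of Theorem 2.2: Lemma 2.1(i) gives

$$-J_{ww}\ge(\gamma-1)\beta J_w^2/(1+\beta J).\tag{4.1}$$

So $X^*$ is unique and continuous on $\{H>0\}$. Comparison with $X=0$ gives $|X^*|^2\le RH$, so $X^*$ is continuous everywhere. The function $C^*$ is locally Lipschitz and strictly increasing in $w$.

The closed loop equation has continuous coefficients, hence a weak solution, along which $\Lambda=0$. By Lemma 4.1, no policy in its filtration earns more than $J$. The proof of Lemma 2.1(ii) therefore applies in that filtration, and the preceding argument shows that the solution is optimal.

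By strict concavity of $u$, two optimal policies on one space have the same consumption. Both have $\Lambda=0$, so both consume $C^*(Z)$ until ruin. Hence they have the same wealth and the same portfolio. This proves uniqueness of the optimal policy and pathwise uniqueness. The Yamada–Watanabe theorem gives a strong solution. ■

## V. SMOOTHNESS ACROSS THE DEGENERATE SET

We now assume (A1)–(A4) and prove Theorem 2.3. The idea is that extreme values of $J_{ww}$ persist along optimal paths, while optimal paths from nearby points mix unless wealth stands still.

Let $Z$ be the optimal state, with law $\mathbb P_x$. It is strong Markov and, before ruin, weakly continuous in $x$. Let
$$s=rw-C^*,\qquad \mathcal G=\{H>0\}\cup\{s\neq0\}.$$
The function $s$ is locally Lipschitz and $\mathcal G$ is open. Call $x$ *active* if, $\mathbb P_x$-a.s., $Z$ visits $\mathcal G$ at arbitrarily small times. Define
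$$\mathcal D(w,w',y)=J(w,y)+J_w(w,y)(w'-w)-J(w',y).$$
By Theorem 2.1 and (4.1), $\mathcal D$ is locally comparable to $(w'-w)^2$.

Let $(X',C')$ be another policy with the same $Y$, with wealth $W'$ and state $Z'$. Put $\Delta=W'-W$ and $\mathcal D_t=\mathcal D(W_t,W'_t,Y_t)$. Let $\tau\le1$ be a stopping time before which $Z$ and $Z'$ stay in a fixed compact box in $\mathcal O$ and $C'$ is bounded. Apply Lemma 4.1 to mixtures of the two policies, and differentiate at the optimal one:

$$J_w(Z_0)\Delta_0\ge\mathbb E\Big[\int_0^\tau e^{-\beta t}u'(C)(C'-C)\,dt+e^{-\beta\tau}J_w(Z_\tau)\Delta_\tau\Big].\tag{5.1}$$

*Lemma 5.1: If $Z'$ is also optimal, then*
$$\mathbb E[e^{-\beta\tau}\mathcal D_\tau]\le\mathcal D_0,\qquad \mathbb E\Big[\Delta_\tau^2+\int_0^\tau|X'-X|^2dt\Big]\le R\Delta_0^2 .$$

Proof: The first inequality follows from (5.1), the optimality of both policies and the concavity of $u$. It gives $\mathbb E\Delta_{t\wedge\tau}^2\le R\Delta_0^2$ for all $t$. The drift of $\Delta$ is at most $R(|\Delta|+|X'-X|)$ in size, and its volatility is comparable to $|X'-X|$. Itô's formula for $\Delta^2$ gives the rest. ■

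Fix an open box $\mathcal U\Subset\mathcal O$, with exit time $\tau_{\mathcal U}$, and an independent exponential time $T_\lambda$ of rate $\lambda$. Let $\mathcal F$ be the family of functions
$$\phi(x)=\mathbb E_x[f(Z_{T_\lambda});\,T_\lambda<\tau_{\mathcal U}],\qquad f\text{ continuous},\quad 0\le f\le1.$$

*Lemma 5.2: At every active $x\in\mathcal U$,*

$$\limsup_{x'\to x}\ \sup_{\phi\in\mathcal F}\,[\phi(x)-\phi(x')]\le0.\tag{5.2}$$

Proof: See Appendix C. ■

*Lemma 5.3: At every active point $x_0$, $J_{ww}$ has an essential limit.*

Proof: Let $\underline Q>0$ and $\overline Q$ be the essential lower and upper limits of $-(w+\bar L)^2J_{ww}$ at $x_0$. Suppose $\underline Q<\overline Q$. The continuous function
$$g_h(x)=2h^{-2}\mathcal D(w,w+h(w+\bar L),y)$$
is $(w+\bar L)^2$ times a weighted mean of $-J_{ww}$ over a segment. It tends to $-(w+\bar L)^2J_{ww}$ a.e. So there are $h=h_n\downarrow0$ and $\bar x_n,\underline x_n\to x_0$ with $g_h(\bar x_n)\to\overline Q$ and $g_h(\underline x_n)\to\underline Q$.

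Fix a small $\eta>0$. Choose boxes $x_0\in\mathcal U\Subset\mathcal U_1$ of diameter at most $\eta$, such that $\underline Q-\eta\le g_k\le\overline Q+\eta$ for all segments in $\overline{\mathcal U}_1$. Choose $\lambda$ so large that $\mathbb P(T_\lambda>\eta^2)\le\eta$ and $\mathbb P_{x_0}(T_\lambda<\tau_{\mathcal U})\ge1/2$. Put $\tau=T_\lambda\wedge\tau_{\mathcal U}\wedge\eta^2$. Below, $n$ is large and $R$ is independent of $\eta$.

*Start at $\bar x_n$.* Up to $\tau$, the wealth processes $W\pm h(W+\bar L)$ are feasible, with holdings $(1\pm h)X$ and consumption $C\pm h(C+r\bar L)$. So (5.1) is an equality for them. Lemma 4.1 and Taylor's formula for $u$ then give $\mathcal D_0\le\mathbb E\mathcal D_\tau+Rh^2\eta^2$. Hence

$$\mathbb E_{\bar x_n}g_h(Z_\tau)\ge\overline Q-R\eta.\tag{5.3}$$

*Start at $\underline x_n$.* Let $Z'$ be optimal with $\Delta_0=h(W_0+\bar L)$. Let $\tau'$ be the minimum of $\tau$ and the exit time of $Z'$ from $\mathcal U_1$. By Lemma 5.1, $\mathbb P(\tau'<\tau)\to0$ as $n\to\infty$. Put $k=\Delta_{\tau'}/(W_{\tau'}+\bar L)$ and $\varrho=k/h$. Lemma 5.1 gives
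$$\mathbb E[\varrho^2g_k(Z_{\tau'})]\le\underline Q+R\eta,\qquad\text{hence}\qquad \mathbb E\varrho^2\le1+R\eta .$$
The bound on the drift of $\Delta$ and the Cauchy–Schwarz inequality give $\mathbb E\varrho\ge1-R\eta$. Thus $\mathbb E(\varrho-1)^2\le R\eta$. Since $J_w$ is Lipschitz, $|\varrho^2g_k-g_h|\le R|\varrho-1|(1+|\varrho|)$. Therefore

$$\mathbb E_{\underline x_n}g_h(Z_\tau)\le\underline Q+R\sqrt\eta.\tag{5.4}$$

Let $f_n$ be $(g_h-\underline Q)/(\overline Q-\underline Q)$ truncated to $[0,1]$. Let $\phi_n,\phi_n'\in\mathcal F$ correspond to $f_n$ and $1-f_n$. By (5.3) and (5.4), $\phi_n(\underline x_n)+\phi'_n(\bar x_n)\le R\sqrt\eta$. But $\phi_n(x_0)+\phi'_n(x_0)\ge1/2$. For small $\eta$ this contradicts (5.2). ■

Proof of Theorem 2.3: It remains to show that $w_0$ is exceptional if $(w_0,y_0)$ is not active. By Blumenthal's law, $Z$ then stays in a compact set outside $\mathcal G$ up to a stopping time $0<\tau\le1$. During that time $X=0$, $W=w_0$, $C=r(Y)w_0>0$ and $J_w(Z)=p(Y)$.

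Apply (5.1) with $X'=0$, $C'=C$ and $\Delta_t=\pm h\exp\int_0^tr$, at every stopping time before $\tau$. This shows that $p(Y_t)\exp\int_0^t(r-\beta)$ is a martingale up to $\tau$. By Itô's formula, $Y$ spends positive time in the set where
$$r>0,\qquad \mathcal Lp=(\beta-r)p,\qquad H(w_0,\cdot)=0,\qquad J_w(w_0,\cdot)=p .$$
Since $Y_t$ has a density, this set has positive measure. Almost everywhere on it $D_yJ_w=Dp$, so Theorem 2.1(ii) gives (2.4).

If $r$ is constant, so is $p$. Then (2.4) says that $r=\beta$ and $\pi\cdot\mu\le0$ on $K$. ■

## VI. A VALUE FUNCTION THAT IS NOT $C^2$

Take $N=d=1$, $E=(0,\infty)$, $K=[0,1]$, $\beta=1$, any $\bar L\ge0$, and
$$r=2+y,\qquad\mu=y,\qquad\sigma=(\sqrt y,\sqrt y),\qquad b=1+\tfrac32y,\qquad a=(\sqrt y,0).$$
Let $u$ be smooth on $(0,\infty)$, with $u(0)=0$, $u''<0$, $u'(c)=c^{-1/2}$ near $0$, and $u'(c)=e^{-c}$ for $c\ge1$. Then $u$ is bounded, its relative risk aversion is bounded away from zero, and $Y$ satisfies Feller's condition. So (A1)–(A4) hold.

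*Proposition 6.1: In this market, $J$ is not $C^2$ in any neighborhood of any point $(1,y_0)$.*

Proof: The function $p=u'(r)=e^{-2-y}$ satisfies $\mathcal Lp=(\beta-r)p$ and $\mu p+\sigma a^\top p'=0$. So $\Pi_t=e^{-t}p(Y_t)$ is a state price density, and $\mathbb E\int\Pi C\,dt\le p(y)w$ for every policy. Equality holds for $W\equiv1$, $X=0$, $C=r(Y)$. Since $u(C)\le u(r)+p\,(C-r)$, this policy is optimal at $w=1$, and $J_w(1,\cdot)=p$. Moreover $J^0=J(1,\cdot)$ solves $\beta J^0=\mathcal LJ^0+u(r)$.

Suppose $J$ is $C^2$ near $(1,y_0)$, and put $Q=-J_{ww}(1,\cdot)$, which is positive by (4.1). As $h\downarrow0$,
$$V^h(z,y)=h^{-2}[J(1+hz,y)-J^0(y)-hzp(y)]\longrightarrow-\tfrac12z^2Q(y)$$
locally uniformly. By (2.3), $V=V^h$ solves
$$\beta V=\mathcal LV+rzV_z+\frac{G(p+hV_z)-G(p)+rhV_z}{h^2}+\max_{0\le hX\le1+hz+\bar L}y\big[X(V_z+V_{zy})+X^2V_{zz}\big].$$
Here $G'(p)=-r$ and $G''(p)=1/p$, and the equation converges locally uniformly on $\{V_{zz}<0\}$. Pass to the limit with test functions $-\frac12z^2\psi(y)$ at $z=-1$ and at $z=1$. It follows that, near $y_0$, $Q$ is a viscosity solution of *both* equations

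$$\mathcal LQ+(2r-\beta)Q-\frac{Q^2}{p}=\frac{y}{2Q}\big((Q+Q')_\pm\big)^2,\tag{6.1}$$

where $(\cdot)_\pm$ are the positive and negative parts.

In particular $\mathcal LQ\ge-R$, so $Q$ is locally Lipschitz and twice differentiable a.e. At such points the two right sides agree, which forces $Q+Q'=0$. Hence $Q=cp$ for a constant $c>0$. Then (6.1) reads $cp\,(r-c)=0$, which is impossible because $r$ is not constant. ■

## VII. CONCLUDING REMARKS

Under (A1)–(A4), the two doubts raised by VZ have different answers. Feedback rules always exist. Twice continuous differentiability can fail, but only on the closure of the exceptional levels. We do not claim that it fails at every such level.

Two cases are not covered. One is an unbounded set $K$ when the coefficients are stochastic. The other is $u(0)=-\infty$. The proof of Theorem 3.1 uses $u$ only on compact subintervals of $(0,\infty)$, so it applies to viscosity solutions in the second case, but our control arguments use $u\ge0$.

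## REFERENCES

Bass, R. (1998), *Diffusions and Elliptic Operators*, Springer.

Bouchard, B. and N. Touzi (2011), "Weak Dynamic Programming Principle for Viscosity Solutions", *SIAM J. Control Optim.* 49, 948–962.

Caffarelli, L. and X. Cabré (1995), *Fully Nonlinear Elliptic Equations*, AMS.

Caffarelli, L., M. Crandall, M. Kocan and A. Święch (1996), "On Viscosity Solutions of Fully Nonlinear Equations with Measurable Ingredients", *Comm. Pure Appl. Math.* 49, 365–397.

Colombo, M. and A. Figalli (2014), "Regularity Results for Very Degenerate Elliptic Equations", *J. Math. Pures Appl.* 101, 94–117.

Crandall, M., H. Ishii and P.-L. Lions (1992), "User's Guide to Viscosity Solutions of Second Order Partial Differential Equations", *Bull. AMS* 27, 1–67.

Federico, S., G. Ferrari and M. Rosestolato (2025), "Partial Regularity of Semiconvex Viscosity Supersolutions to Fully Nonlinear Elliptic HJB Equations and Applications to Stochastic Control", arXiv:2501.15285.

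Ferrari, G. and T. N. Schütz (2026), "Optimal Consumption and Portfolio Choice with No-Borrowing Constraint in the Kim-Omberg Model: The Complete Market Case", arXiv:2603.02820.

Gilbarg, D. and N. Trudinger (1983), *Elliptic Partial Differential Equations of Second Order*, Springer.

Gutekunst, F., M. Herdegen and D. Hobson (2025), "Optimal Investment and Consumption in a Stochastic Factor Model", arXiv:2509.09452.

Ikeda, N. and S. Watanabe (1989), *Stochastic Differential Equations and Diffusion Processes*, North-Holland.

Kramkov, D. and W. Schachermayer (2003), "Necessary and Sufficient Conditions in the Problem of Optimal Investment in Incomplete Markets", *Ann. Appl. Probab.* 13, 1504–1516.

Kramkov, D. and M. Sîrbu (2006), "On the Two-Times Differentiability of the Value Functions in the Problem of Optimal Investment in Incomplete Markets", *Ann. Appl. Probab.* 16, 1352–1384.

Krylov, N. (1980), *Controlled Diffusion Processes*, Springer.

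Krylov, N. and M. Safonov (1981), "A Certain Property of Solutions of Parabolic Equations with Measurable Coefficients", *Math. USSR Izv.* 16, 151–164.

Lions, P.-L. (1983), "A Remark on Bony Maximum Principle", *Proc. AMS* 88, 503–508.

Merton, R. (1971), "Optimum Consumption and Portfolio Rules in a Continuous-Time Model", *J. Econ. Theory* 3, 373–413.

Pham, H. (2002), "Smooth Solutions to Optimal Investment Models with Stochastic Volatilities and Portfolio Constraints", *Appl. Math. Optim.* 46, 55–78.

Safonov, M. (1989), "On the Classical Solution of Nonlinear Elliptic Equations of Second Order", *Math. USSR Izv.* 33, 597–612.

Savin, O. (2007), "Small Perturbation Solutions for Elliptic Equations", *Comm. PDE* 32, 557–578.

Stroock, D. and S. Varadhan (1979), *Multidimensional Diffusion Processes*, Springer.

Tian, D., W. Tian, J. Zhou and Z. Zhu (2025), "Optimal Consumption-Investment with Epstein-Zin Utility under Leverage Constraint", arXiv:2509.21929.

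Tian, W. and Z. Zhu (2022), "Smoothness of the Value Function for Optimal Consumption Model with Consumption-Wealth Utility and Borrowing Constraint", arXiv:2210.01016.

Vila, J.-L. and T. Zariphopoulou (1994), "Optimal Consumption and Portfolio Choice with Borrowing Constraints", MIT Sloan WP 3650-94; published in *J. Econ. Theory* 77 (1997), 402–431.

Zariphopoulou, T. (1994), "Consumption-Investment Models with Constraints", *SIAM J. Control Optim.* 32, 59–85.

Zhou, W. (2011), "A Probabilistic Approach to Interior Regularity of Fully Nonlinear Degenerate Elliptic Equations in Smooth Domains", arXiv:1112.5692.

## APPENDIX A: QUOTED RESULTS

1. *Solvability* (Safonov (1989), Theorem 1.1). Let $F(A,p,z,x)$ be uniformly elliptic and convex in $A$, Lipschitz in $(A,p,z)$, nonincreasing in $z$, and Lipschitz in $x$ with constant $R(1+|A|+|p|+|z|)$. Then the Dirichlet problem in a ball with continuous data has a solution that is locally $C^{2,\alpha}$ and continuous up to the boundary.

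2. *Stability and comparison* (Crandall et al. (1992), Theorem 3.3, Example 3.6, Section 6). Upper and lower relaxed limits of bounded solutions of locally uniformly convergent equations are sub- and supersolutions of the limit. On bounded domains, comparison holds for Bellman equations with uniformly Lipschitz drifts and volatilities, equicontinuous zero order data, and discount rates bounded away from zero. A first order term that is Lipschitz in $x$ with constant $R(1+|p|)$ may be added.

3. *Krylov–Safonov estimates.* Let $\mathcal A$ be uniformly elliptic with bounded measurable coefficients, and let $\rho\le1$. If $z\ge0$ and $\mathcal Az\le m$ in $\mathcal B_{2\rho}$, then for some $p>0$ the $L^p$ mean of $z$ on $\mathcal B_\rho$ is at most $R(\inf_{\mathcal B_\rho}z+\rho^2m)$ (Gilbarg and Trudinger (1983), Theorem 9.22). Interior Hölder estimates hold for bounded functions satisfying both Pucci inequalities with bounded right sides (Caffarelli and Cabré (1995), Proposition 4.10). They also hold for uniformly parabolic equations (Krylov and Safonov (1981)), and for harmonic functions of nondegenerate diffusions (Bass (1998), Chapter V).

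4. *Evans–Krylov* (Caffarelli and Cabré (1995), Theorem 6.6). If $F$ is convex and uniformly elliptic, viscosity solutions of $F(D^2\phi)=0$ in $\mathcal B_1$ satisfy $\|\phi\|_{C^{2,\alpha}(\mathcal B_{1/2})}\le R(\|\phi\|_\infty+|F(0)|)$.

5. *Almost everywhere inequalities.* For a $C^{1,1}$ function, a degenerate elliptic inequality that holds a.e. holds in the viscosity sense (Bony's principle; Lions (1983)). Let $F$ be uniformly elliptic, let $\phi_j\in C^{1,1}$ converge locally uniformly to $\phi$, and let $F(D^2\phi_j)\to0$ in $L^p_{\rm loc}$ for all finite $p$. Then $F(D^2\phi)=0$ in the viscosity sense (Caffarelli et al. (1996), Theorem 3.8).

6. *Stochastic equations* (Ikeda and Watanabe (1989), Chapter IV; Stroock and Varadhan (1979), Chapters 10 and 11). An equation with continuous coefficients has a weak solution up to its exit time. Under pathwise uniqueness, the solution is strong, strong Markov, and weakly continuous in its starting point before exit.

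## APPENDIX B: PROOFS OF LEMMAS 2.1, 3.1 AND 3.2

**Proof of Lemma 2.1.** Let $\nu=\beta e^{-\beta t}dt\,d\mathbb P$, and let $\Pi>0$ be the state price density with price of risk $\sigma^\top(\sigma\sigma^\top)^{-1}\mu$. Then $\Pi W+\int\Pi C\,dt$ is a nonnegative local martingale. So zero wealth is absorbing, and

$$\mathbb E\int_0^\infty\Pi C\,dt\le w.\tag{B.1}$$

A policy thus amounts to a pair $(\pi,C)$ with $\pi\in K$, run until ruin. By Fatou's lemma its reward is lower semicontinuous in $x$. Hence $J$ is the supremum of countably many rewards, and nearly optimal continuations can be chosen measurably. The dynamic programming principle follows in the usual way (see Bouchard and Touzi (2011)).

(i) The constraints (2.2) are jointly convex, so $J$ is concave. By (B.1), the plans available at $w$ are bounded in $\nu$-measure. The extra consumption $\delta e^{-t}$, affordable at $w+\delta$, therefore yields a gain bounded away from zero.

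Under (A4), the functional $(\int(1+u(C))\,d\nu)^\gamma$ is concave in $C$, by the reverse Minkowski inequality with exponent $1/\gamma$. Its supremum is $(1+\beta J)^\gamma$.

(ii) We show that the family $\{u(C)\}$ available at $x$ is uniformly $\nu$-integrable, following Kramkov and Schachermayer (2003). Otherwise there are $\delta>0$, policies $(X^j,C^j)$ and disjoint sets $A_j$ with $\int_{A_j}u(C^j)\,d\nu\ge\delta$. The sum of the first $n$ policies, with an extra $(n-1)\bar L$ left in the bank, satisfies (2.2) because $r\ge0$. So $\beta J(nw+(n-1)\bar L,y)\ge n\delta$, contrary to (A3). Now (ii) follows from
$$\beta\,\mathbb E[e^{-\beta\theta_n}J(Z_{\theta_n})]\le\sup\int_{\{t>\theta_n\}}u(C)\,d\nu .$$

(iii) Let $P_t$ be the semigroup of $Y$ killed on leaving a small ball. Let $\tau$ be the minimum of $t$, that exit time, and the first time $W\ge w+\delta$. As $t\to0$, uniformly over policies and locally uniformly in $x$, we have $\mathbb P(\tau<t)\to0$. Also $\mathbb E\int_0^\tau C\le R$, so Jensen's inequality gives $\mathbb E\int_0^\tau u(C)\le t\,u(R/t)\to0$. By dynamic programming,
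$$P_tJ(w,\cdot)(y)-o(1)\le J(w,y)\le P_tJ(w+\delta,\cdot)(y)+o(1).$$
The semigroup is strong Feller, and $J$ is locally uniformly Lipschitz in $w$. So $J$ is continuous in $\mathcal O$.

Uniform integrability and (B.1) give $J(w,y)\downarrow0$ as $w\downarrow0$, locally uniformly by Dini's theorem. The viscosity property is the standard consequence of dynamic programming. Note that test functions have positive $w$-derivative, so $G$ is finite and continuous where it is used. ■

**Proof of Lemma 3.1.** Item 1 of Appendix A and Schauder theory give a smooth solution. The maximum principle bounds it uniformly in $\epsilon$. Its relaxed limits are sub- and supersolutions of
$$\chi^2\big[\max_\pi L^\pi V+G(V_w)-\beta V\big]=(1-\chi^2)(V-v).$$
Outside the support of $\chi$, they therefore equal $v$. Since $v$ solves this equation, comparison shows that they equal $v$ everywhere. ■

**Proof of Lemma 3.2.** We combine Bernstein's method with Krylov's (1980) device of letting the direction of differentiation diffuse. Put $\Gamma_*=\sum_k\Gamma(V_k)=\langle|\Sigma^\top D^2V|^2\rangle$. Differentiating (3.2) once gives

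$$|\mathcal A(DV)|\le R(|DV|+\Gamma_*^{1/2}).\tag{B.2}$$

Let $\hat L^\pi$ be the generator of the pair $dx=f\,dt+\Sigma\,dB$, $d\eta=f_\eta\,dt+\Sigma_\eta\,dB$. Put $\hat{\mathcal A}=\langle\hat L^\pi\rangle+G'(V_w)\partial_w$. Regarding $V_{\eta\eta}$ as a function of $(x,\eta)$, one computes
$$(L^\pi V)_{\eta\eta}=\hat L^\pi V_{\eta\eta}+{\rm tr}(\Sigma_{\eta\eta}\Sigma^\top D^2V)+f_{\eta\eta}\cdot DV .$$
Differentiate (3.2) twice and use the convexity of the logarithm of a sum of exponentials. It follows that wherever a smooth function $\Theta(x,\eta)$ touches $-V_{\eta\eta}$ from above,

$$\hat{\mathcal A}\Theta\ge G''(V_w)V_{w\eta}^2-\beta V_{\eta\eta}-R|\eta|^2(|DV|+\Gamma_*^{1/2}).\tag{B.3}$$

Take a ball compactly contained in $\mathcal B'$. Let $\zeta$ be the quadratic function equal to $1$ at its center and $0$ on its boundary. Let $S$ be the positive part of the largest eigenvalue of $-D^2V$, and let
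$$m=\max\ \zeta^8(S+\theta|DV|^2)$$
over this ball. We may assume $m\ge1$.

Within distance $\zeta(x)^4/(R\sqrt m)$ of a point $x$, we have $S\le2^8m\,\zeta(x)^{-8}$. As $V$ is bounded, Taylor's formula in the direction of $DV(x)$ gives $\zeta^8|DV|^2\le R_0m$, with $R_0$ independent of $\theta$. Fix $\theta=1/(2R_0)$. At the point where $m$ is attained, we then have
$$\theta|DV|^2\le\tfrac12m\zeta^{-8}\le S.$$

Let $e$ be a unit eigenvector for $S$ at that point, and put $\varphi=m\zeta^{-8}-\theta|DV|^2$. Then $\Theta=\varphi|\eta|^2$ touches $-V_{\eta\eta}$ from above there, at $\eta=e$. By (B.2),
$$\hat{\mathcal A}\Theta\le\mathcal A\varphi+R\,\Gamma(\varphi)^{1/2}+RS\le-\theta\Gamma_*+RS\zeta^{-2}+R(S\Gamma_*)^{1/2}.$$
With (B.3), this yields
$$G''(V_w)V_{we}^2+\tfrac\theta2\Gamma_*\le RS\zeta^{-2}.$$
By (3.1), $G''(V_w)\ge S^{-3/4}/R$. By (3.3), $\Gamma_*\ge|D_yV_e|^2/R$. Since $V_{we}^2+|D_yV_e|^2=S^2$, we get $S^{5/4}\le RS\zeta^{-2}$. Hence $m\le2\zeta^8S\le R$.

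So, locally, $|DV|\le R$ and $D^2V\ge-RI$. The equation gives $L^{\pi_0}V\le R$, and $L^{\pi_0}$ is uniformly elliptic. Thus $|D^2V|\le R$, and (B.2) bounds $\mathcal A(DV)$.

Finally, let
$$U_\omega(x)=\max_\eta\big[-V_{\eta\eta}(x)-|\eta-\omega|^2/\rho\big].$$
For small $\rho$ the bracket is a strictly concave quadratic in $\eta$. So $U_\omega$ is smooth, and the maximizer is within $R\rho$ of $\omega$. This gives $|U_\omega+V_{\omega\omega}|\le R\rho$. Applying (B.3) to $\Theta=U_\omega+|\eta-\omega|^2/\rho$ gives $\mathcal AU_\omega\ge-R/\rho$. ■

## APPENDIX C: PROOF OF LEMMA 5.2

Call $x\in\mathcal U$ *stable* if (5.2) holds. Here $R$ may depend on $\lambda$ but not on $\phi$. Extend each $\phi\in\mathcal F$ by zero outside $\mathcal U$. It is lower semicontinuous, by weak continuity and Fatou's lemma. For every stopping time $\tau$,

$$|\phi(x)-\mathbb E_x\phi(Z_{\tau\wedge\tau_{\mathcal U}})|\le\lambda\,\mathbb E_x\tau.\tag{C.1}$$

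**Step 1: Points with $H>0$ are stable.** Near such a point $X^*\neq0$, so $Z$ is nondegenerate. By (C.1), on a ball of radius $\rho$ each $\phi$ is within $R\rho^2$ of a harmonic function of $Z$ with values in $[0,1]$. The Krylov–Safonov estimate gives equicontinuity.

**Step 2: If, $\mathbb P_x$-a.s., $Z$ visits an open set $\mathcal N$ of stable points at arbitrarily small times, then $x$ is stable.** Let $\tau_c$ be the first time that ${\rm dist}(Z,\mathcal N^c)\ge c$. For all but countably many $c$, it is $\mathbb P_x$-a.s. a continuous functional of the path. Let $x_n\to x$, and realize the corresponding processes so that they converge almost surely. By (C.1) at $\tau_c\wedge t$ and the stability of $Z_{\tau_c}$, the upper limit in (5.2) is at most
$$2\lambda t+\mathbb P_x(\tau_c\ge t\wedge\tau_{\mathcal U}).$$
Let $c\to0$ and then $t\to0$.

**Step 3: If $s(x_1)\ne0$ and, $\mathbb P_{x_1}$-a.s., $Z$ stays in $\{H=0\}$ for a positive time, then $x_1$ is stable.**

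Choose boxes $x_1\in\mathcal V'\Subset\mathcal V\Subset\mathcal U$ with $|s|\ge1/R$ on $\mathcal V$. Extend $s,b,a$ to the whole space by projection onto $\overline{\mathcal V}$. Let $\hat Z$ solve

$$d\hat W=s(\hat Z)\,dt,\qquad d\hat Y=b(\hat Y)\,dt+a(\hat Y)\,dB,\tag{C.2}$$

and let $\vartheta$ be its exit time from $\mathcal V'\cap\{H=0\}$. By pathwise uniqueness, $Z=\hat Z$ up to $\vartheta$, and $\vartheta>0$ a.s. under $\mathbb P_{x_1}$. Put
$$\phi_\epsilon(w,y)=\min_{|w'-w|\le\epsilon}\phi(w',y).$$
Let $\tau=\tau_1+\tau_2$, where $\tau_1,\tau_2$ are exponential times with means $\epsilon^{1/4}$ and $\epsilon^{1/2}$, independent of each other and of $B$. We claim that, for some $\alpha\in(0,1/4]$, all $x$ and all small $\epsilon$,

$$\phi_\epsilon(x)\ge\mathbb E_x[\phi_{\epsilon/2}(\hat Z_\tau);\,\tau<\vartheta]-\mathbb P_x(\vartheta\le\tau)-R\epsilon^\alpha.\tag{C.3}$$

We may assume $x=(w,y)\in\mathcal V'\cap\{H=0\}$. Let $Z'$ be optimal from $x'=(w',y)$, where $|w'-w|\le\epsilon$. Let $\varsigma$ be the minimum of $1$, $\vartheta$ and the first time $|\Delta|\ge\epsilon^{3/4}$. Before $\varsigma$ we have $X=0$ and $Z'\in\mathcal V$. Since $\mathbb P(\tau_1\le t<\tau)\le\epsilon^{1/4}$ for every $t$, Lemma 5.1 gives
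$$\mathbb P(\varsigma<1\wedge\vartheta)\le R\epsilon^{1/2},\qquad\mathbb E\int_{\tau_1}^{\tau}|X_t'|^21_{\{t<\varsigma\}}\,dt\le R\epsilon^{9/4}.$$

Let $\tilde Z$ solve (C.2) from $Z'_{\tau_1}$ at time $\tau_1$. By the inequalities of Gronwall, Doob and Chebyshev, outside an event of probability at most $\mathbb P_x(\vartheta\le\tau)+R\epsilon^{1/4}$ we have
$$\tau<\varsigma,\qquad\tilde Y_\tau=Y_\tau,\qquad|W'_\tau-\tilde W_\tau|\le\epsilon/2 .$$
There $\phi(Z'_\tau)\ge\phi_{\epsilon/2}(\tilde Z_\tau)$. With $\Psi(z)=\mathbb E_z\phi_{\epsilon/2}(\hat Z_{\tau_2})$, (C.1) gives

$$\phi(x')\ge\mathbb E[\Psi(Z'_{\tau_1});\,\tau_1<\varsigma]-\mathbb P_x(\vartheta\le\tau)-R\epsilon^{1/4}.\tag{C.4}$$

For smooth $g$ with $|g|\le1$, the function $\psi(z)=\mathbb E_zg(\hat Z_{\tau_2})$ solves $s\psi_w+\mathcal L\psi=\epsilon^{-1/2}(\psi-g)$, with the extended coefficients. This equation is uniformly parabolic, with $\pm w$ as time. Rescale $w$ by $\epsilon^{1/2}$ and $y$ by $\epsilon^{1/4}$. The Krylov–Safonov estimate gives
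$$|\psi(w,y)-\psi(w'',y)|\le R(\epsilon^{-1/2}|w-w''|)^{4\alpha}.$$
This is a bound in total variation, so it also holds for $\Psi$. On $\{\tau_1<\varsigma\}$ we have $|\Delta_{\tau_1}|\le\epsilon^{3/4}$. At a cost of $R\epsilon^\alpha$, we may therefore replace $Z'_{\tau_1}$ by $\hat Z_{\tau_1}$ in (C.4), and then $\varsigma$ by $\vartheta$. The Markov property proves (C.3).

Iterate (C.3) with $\epsilon,\epsilon/2,\epsilon/4,\dots$ and independent times. Their sum $T$ has $\mathbb ET\le R\epsilon^{1/4}$. The exit events at the successive stages are disjoint. Lower semicontinuity, Fatou's lemma and (C.1) give

$$\phi_\epsilon(x)\ge\mathbb E_x[\phi(\hat Z_T);T<\vartheta]-\mathbb P_x(\vartheta\le T)-R\epsilon^\alpha\ge\phi(x)-2\,\mathbb P_x(\vartheta\le T)-R\epsilon^\alpha.\tag{C.5}$$

It remains to vary $y$. For small $t$ and starting points near $x_1=(w_1,y_1)$, with probability close to one $Z$ stays in $\mathcal U$ up to time $t$ and $|W_t-w_1|\le\epsilon/2$. Since $Y$ is nondegenerate, the law of $Y_t$ is continuous in total variation in its starting point. Write $\gtrsim$ for inequality up to errors that vanish, uniformly in $\phi$, as $x'\to x_1$ and then $t\to0$. By (C.1) and (C.5),
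$$\begin{aligned}\phi(x')&\gtrsim\mathbb E_{x'}\phi_{\epsilon/2}(w_1,Y_t)\gtrsim\mathbb E_{x_1}\phi_{\epsilon/2}(w_1,Y_t)\gtrsim\mathbb E_{x_1}[\phi_\epsilon(Z_t);\,t<\vartheta]\\&\gtrsim\phi(x_1)-2\,\mathbb P_{x_1}(\vartheta\le t+T)-R\epsilon^\alpha.\end{aligned}$$
Since $\vartheta>0$ a.s., letting $\epsilon\to0$ shows that $x_1$ is stable.

**Step 4.** By Blumenthal's law, from any point $Z$ either visits $\{H>0\}$ at arbitrarily small times a.s., or stays in $\{H=0\}$ for a positive time a.s. Steps 1 to 3 therefore show that every point of $\mathcal G\cap\mathcal U$ is stable. Step 2, applied with $\mathcal N=\mathcal G\cap\mathcal U$, shows that every active point is stable. ■
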